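\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\vv{\mathbf{v}}\def\w{\mathbf{w}}\def\uu{\mathbf{u}}
\def\rr{\mathbf{r}}\def\e{\mathbf{e}}\def\dd{\mathbf{d}}
\def\E{\mathbb{E}}\def\PP{\mathbb{P}}\def\F{\mathcal{F}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Following an Equally Fast D2D Partner\\ from Signal Strength Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a pedestrian who wants to stay near a device-to-device (D2D) partner that does not disclose its location. The only feedback is the received signal strength, which gives one range per time slot, and both users have the same maximum speed. Earlier guarantees for range-only following assume a speed advantage. We show that none is needed. Given exact ranges, a randomized online algorithm keeps the expected distance at most a constant above its initial value, for all time and for every fixed trajectory of the partner. Up to the constant, this is as good as knowing the partner's location.

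Randomization is indispensable: the best distance that a deterministic algorithm can guarantee over $T$ slots is $\Theta(\sqrt T)$. Against a partner that watches the user and reacts, the best randomized guarantee is $\Theta(\sqrt{\log T/\log\log T})$. One algorithm attains all three rates, which determine the minimax offline regret. Guarantees under hard arrival deadlines, ranging errors, and shadowing follow.
\end{abstract}

\section{Introduction}
The rate of a D2D link falls quickly with its length, so two commuters who exchange data have a reason to walk together. Bedi, Rajawat, and Coupechoux \cite{bedi} turned this observation into a trajectory optimization problem and gave an online algorithm that lets the users keep their destinations private. Their algorithm still needs the current location of the partner in every slot. They left open whether a trajectory can be designed from samples of the received signal strength (RSS) when the location is private as well.

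This paper answers that question in the open plane. The RSS reveals the distance to the partner but not its direction. The direction of a static transmitter is easily found by stepping sideways and watching the signal. With an equally fast partner, two things go wrong. A sideways step loses ground that may never be recovered. Moreover, the partner's own motion changes the signal as much as the probe does, and can cancel it. One might therefore expect the distance to grow without bound.

We prove that it does so for every deterministic algorithm, and that randomization removes the growth. The following table gives the optimal worst-case expected distance, averaged over $T$ slots, for users who start together. The unit is one step, and every entry is both an upper and a lower bound.

\begin{center}\small
\begin{tabular}{l|c|c}
Feedback, algorithm & Exogenous & Reactive partner\\\hline
Location & $\Theta(1)$ & $\Theta(1)$\\
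Range, deterministic & $\Theta(\sqrt T)$ & $\Theta(\sqrt T)$\\
Range, randomized & $\Theta(1)$ & $\Theta\Big(\sqrt{\frac{\log T}{\log\log T}}\Big)$
\end{tabular}
\end{center}

An exogenous partner follows an arbitrary unknown trajectory that does not depend on the user, as in \cite{bedi}. A reactive partner sees all past moves of the user.

The algorithm maintains an arc of directions that is certain to contain the partner, and walks toward the two ends of this arc. If the range grows, the partner is not near that end and the arc shrinks. If the range falls, the user has gained ground. The only harmful outcome is a range that hardly changes, because the arc then widens for nothing. A partner can sustain this outcome against a deterministic user. A small random perturbation of the heading makes it unlikely, while the direct cost of the perturbation is only quadratic in its size.

In summary, the contributions are (a) a range-only algorithm that needs no speed advantage and no model of the partner's motion, (b) matching lower bounds, and (c) consequences for the D2D problem with a deadline and with noisy measurements.

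\subsection{Related work and contributions}
The offline regret bounds of \cite{bedi} were extended to inexact gradients by Nutalapati et al.\ \cite{nutalapati}. In both works the user is told a gradient, and hence an exact or noisy direction to the partner. No direction is observed here.

The closest earlier work is the range-only pursuit game of Bopardikar, Bullo, and Hespanha \cite{bopardikar}. The players move alternately, the range is measured before and after each move of the evader, and capture is proved when the evader has less than half the speed of the pursuer. In the control literature, range-only following has been established for slowly drifting targets \cite{fidan}, and for targets of bounded acceleration that are slower than the robot \cite[Sec.~5.2]{matveev}. We allow equal speeds, simultaneous moves, and arbitrary turns. Our goal is a bounded distance, not capture.

Equal speeds have been studied with other imperfect sensors. Rote \cite{rote} showed that the distance grows as $\Theta(T^{1/3})$ when the location is known up to a bounded error. Klein and Suri \cite{klein} obtained linear growth under relative errors, and Vander Hook and Isler \cite{vanderhook} studied adversarial errors in the bearing. Our lower bound borrows from \cite{rote,klein} the idea of keeping several partner trajectories indistinguishable. Randomization is known to help a pursuer with limited visibility on graphs \cite{isler}.

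The other borrowed ideas are set-membership estimation \cite{bertsekas}, random perturbation under one-point feedback \cite{flaxman}, exponential drift analysis \cite{hajek}, and averaging over random inputs \cite{yao}. Unlike \cite{flaxman}, we never estimate a gradient. The perturbation serves only to keep the range from staying constant. All proofs are self-contained.

\textbf{Notations:} Vectors are bold, norms are Euclidean, $\e(\psi)=(\cos\psi,\sin\psi)$, and $z^+=\max\{z,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\Lambda_T:=\sqrt{\ln T/\ln\ln T}$.

\section{Generic problem formulation}
The user and the partner occupy $\x_t,\y_t\in\mathbb{R}^2$ at times $t=0,1,\ldots$. In slot $t$ they simultaneously take the steps $\vv_t=\x_{t+1}-\x_t$ and $\w_t=\y_{t+1}-\y_t$. Write
\[
\rr_t:=\y_t-\x_t=\rho_t\uu_t,\qquad \uu_t=\e(\gamma_t),
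\]
where $\rho_t\ge0$ is the \emph{range} and $\gamma_t$ is the \emph{bearing} (arbitrary if $\rho_t=0$). Lengths are measured in units of the distance $v$ that a user can walk in one slot. We make the following assumptions.
\begin{itemize}
\item[(\textbf{A1})] \textbf{Equal speeds:} $\norm{\vv_t}\le1$ and $\norm{\w_t}\le1$.
\item[(\textbf{A2})] \textbf{Range feedback:} At time $t$ the user observes only a number $\hat\rho_t$ with $|\hat\rho_t-\rho_t|\le\Delta$, where $\Delta$ is known. The step $\vv_t$ is a Borel function of $\hat\rho_0,\ldots,\hat\rho_t$ and of the user's random draws.
\item[(\textbf{A3})] \textbf{No foresight:} The step $\w_t$ is measurable with respect to the history $\F_t$. This history contains all positions and observations up to time $t$ and all draws made before slot $t$. The draws made in slot $t$ are independent of $\F_t$.
\end{itemize}
The path loss model $RSS=\rho_t^{-\alpha}$ of \cite{bedi} corresponds to $\Delta=0$, which we assume unless stated otherwise. Any partner satisfying (\textbf{A1}) and (\textbf{A3}) is called \emph{reactive}. It is \emph{exogenous} if its trajectory is fixed in advance.

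The user earns $U(\rho_t)$ at time $t$, where $U$ is non-increasing. With destination $\dd$ and deadline $T$, the D2D trajectory problem of one user is
\begin{equation}\label{main}
\max\ \sum_{t=1}^T U(\norm{\x_t-\y_t})\quad\text{s.t. }\norm{\vv_t}\le1,\ \ \x_T=\dd,
\end{equation}
with $\x_0$ given.

\section{Offline and location-aware approaches}\label{bench}
As in \cite{bedi}, we first remove the hard terminal constraint from \eqref{main}. It is restored in Sec.~\ref{d2d}. The \emph{offline regret} is
\[
\mathbf{Reg}_T:=\sum_{t=1}^T\big[U(\norm{\x^\star_t-\y_t})-U(\rho_t)\big],
\]
where $\x^\star$ is the best speed-limited trajectory from $\x_0$ in hindsight. If the users start together, then $\x_t^\star=\y_t$ is optimal, and the regret is determined by the ranges $\rho_t$.

An online user who is told $\y_t$ can walk toward it, which gives $\rho_t\le\max\{\rho_0,1\}$. This cannot be improved in order. If the partner's steps are independent and uniform on $\{\pm\e(0)\}$, the two possible values of $\y_{t+1}$ are two units apart, so every online algorithm has
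\begin{equation}\label{trivial}
\PP(\rho_{t+1}\ge1)\ge1/2.
\end{equation}
A constant distance is thus the best that range feedback could achieve.

\section{Online algorithms}
\subsection{The algorithm and the associated guarantees}
Algorithm~\ref{algo} works in rounds of two slots and has one parameter $R$, the range below which the user waits. It stores an interval $[a,b]$ that contains the bearing modulo $2\pi$. Each round takes a constant number of elementary operations.

\begin{algorithm}[t]
\caption{Range-only following}\label{algo}
Start with $[a,b]=[0,2\pi]$. At each time $t=0,2,4,\ldots$:
\begin{algorithmic}[1]
\State If $\hat\rho_t<R$, the round is \emph{idle}: stand still for two slots, set $[a,b]\gets[0,2\pi]$, and skip the remaining lines. Otherwise the round is \emph{active}.
\State If $b-a\ge2\pi-10R^{-2/3}$, draw a fair bit $\xi\in\{0,1\}$ and set $[a,b]\gets[a+\pi\xi,\,a+\pi\xi+2\pi]$.
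\State Put $W=b-a$, $\eta=\max\{|\sin W|,\,WR^{-2/3}\}$, and $j=\sqrt{\eta W/R}$.
\State Take the steps $\e(a+j\zeta)$ and $\e(b-j\zeta')$ in uniformly random order. Each of $\zeta,\zeta'$ is uniform on $[0,1]$ and is drawn in the slot where it is used.
\State With $\hat q_s=\hat\rho_{s+1}-\hat\rho_s$, put
\Statex \quad $\bar q=\max\{\hat q_t,\hat q_{t+1}\}-2\Delta$,
\Statex \quad $\hat Q=|\hat q_t|+|\hat q_{t+1}|+4\Delta$,\quad $\omega=10(W+\hat Q^{1/2})/R$.
\State \emph{Widen:} set $[a,b]\gets[a-\omega,b+\omega]$.
\State \emph{Cut:} if $\bar q>4(2\omega+j)^2$, take the endpoint whose step gave the larger $\hat q_s$ and move it inward by $\sqrt{\bar q}/2$.
\State If $b-a>2\pi$, set $b\gets a+2\pi$.
\end{algorithmic}
\end{algorithm}

Throughout, $R_0$ is a sufficiently large absolute constant. Define
\[
\kappa_t:=1-\ip{\w_{t-1}}{\w_t}\in[0,2],
\]
which vanishes exactly when the partner continues straight ahead at full speed. Our main result is the following. Appendix~\ref{app:round} analyzes one round, and Appendix~\ref{app:const} completes the proof.

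\begin{thm}\label{thm:const}
Let $\Delta=0$ and run Algorithm~\ref{algo} with $R=R_0$. There is an absolute constant $\lambda>0$ such that, for every exogenous partner and every $t\ge0$,
\[
\E\, e^{\lambda\rho_t}\le C+C\exp\Big(\lambda\rho_0-c\sum_{s=1}^{t-1}\kappa_s\Big).
\]
Consequently,
\[
\E\rho_t\le C+\Big(\rho_0-c\sum_{s=1}^{t-1}\kappa_s\Big)^+\le\rho_0+C.
\]
\end{thm}

Neither the algorithm nor the bound depends on a horizon. Whenever the partner turns or slows down, part of the initial distance is recovered. For example, a partner of speed at most $1-\epsilon$ has $\kappa_s\ge\epsilon$. The expected distance then falls to $C$ within $O(1+\rho_0/\epsilon)$ slots, where $C$ does not depend on $\epsilon$.

The next theorem, proved in Appendix~\ref{app:react}, bounds the largest distance and allows reactive partners.

\begin{thm}\label{thm:react}
Let $0\le\Delta\le1$, $R\ge R_0$, and $0<p\le1/2$. Put $M=\max\{\rho_0,R\}+C(1+\Delta T)$. Against every reactive partner, Algorithm~\ref{algo} satisfies
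\begin{equation}\label{sure}
\max_{t\le T}\rho_t\le M+CT/R
\end{equation}
for all values of its random draws. With probability at least $1-p$, it also satisfies
\begin{equation}\label{whp}
\max_{t\le T}\rho_t\le M+\frac{C\ln(T/p)}{R\ln R}.
\end{equation}
\end{thm}

Let $\Delta=0$ and let $T$ be large. Fixing the draws arbitrarily and taking $R=\sqrt T$ gives a deterministic algorithm with $\rho_t\le\rho_0+O(\sqrt T)$. Taking $R=\Lambda_T$ and $p=T^{-\nu}$, for a fixed $\nu>0$, gives $\rho_t\le\rho_0+O(\Lambda_T)$ for all $t\le T$ with probability at least $1-p$.

\subsection{Matching lower bounds}
Both of these rates are optimal. The proof is in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
Let $\Delta=0$, let the starting points be arbitrary, and let $T$ be sufficiently large.
\begin{itemize}
\item[(a)] For every deterministic algorithm, some exogenous partner forces $\rho_t\ge c\sqrt T$ for all $T/2\le t\le T$.
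\item[(b)] For every randomized algorithm, some exogenous partner forces $\max_{t\le T/2}\rho_t\ge c\Lambda_T$ with probability at least $1/2$. Some reactive partner forces $\rho_t\ge c\Lambda_T$ for all $T/2\le t\le T$ with probability at least $1/2$.
\end{itemize}
\end{thm}

Part (b) explains the difference between the two kinds of partner. Rare excursions to distance $\Lambda_T$ cannot be avoided. A reactive partner can notice such an excursion and make it permanent by walking directly away.

\begin{cor}\label{cor:regret}
Let $\rho_0=\Delta=0$ and $U(\rho)=-(v\rho)^\nu$ for a fixed $\nu>0$. The minimax expected offline regret is
\begin{itemize}
\item $\Theta(Tv^\nu)$ for randomized algorithms and exogenous partners, the same order as with location feedback;
\item $\Theta(Tv^\nu\Lambda_T^\nu)$ for randomized algorithms and reactive partners;
\item $\Theta(Tv^\nu T^{\nu/2})$ for deterministic algorithms and either kind of partner.
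\end{itemize}
\end{cor}
\begin{proof}
Here $\mathbf{Reg}_T=v^\nu\sum_t\rho_t^\nu$. The first claim follows from Theorem~\ref{thm:const} and \eqref{trivial}. The others follow from Theorems~\ref{thm:react} and~\ref{thm:lower}. In \eqref{whp}, take $p=T^{-\nu}$ and use $\rho_t\le2T$ on the exceptional event.
\end{proof}

The utility used in \cite{bedi} has $\nu=2$. If a walk of fixed duration is divided into $T$ slots, then $v$ is proportional to $1/T$. For $\nu=1$ the three regrets are then $\Theta(1)$, $\Theta(\Lambda_T)$, and $\Theta(\sqrt T)$.

\subsection{D2D trajectory problem}\label{d2d}
We now restore the destination, assuming $\norm{\x_0-\dd}\le T$. Suppose that $U\ge0$, $U(0)>0$, and $U$ vanishes beyond an integer link range $B$. For an integer $D\ge0$, allow the online user the excess delay $\delta=B+D+2$. The user runs Algorithm~\ref{algo} until the first time $t$ with
\begin{equation}\label{leave}
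t+\norm{\x_t-\dd}>T+\delta-2,
\end{equation}
and then walks straight to $\dd$. Until that time, its motion does not depend on its destination.

\begin{cor}\label{cor:deadline}
The user always reaches $\dd$ by time $T+\delta$. On the event that the uninterrupted algorithm has $\max_{t\le T}\rho_t\le D$, the user earns at least $U(D)/U(0)$ times the offline optimum of \eqref{main} against an exogenous partner.
\end{cor}

By Theorem~\ref{thm:react}, this event has probability at least $1-1/T$ for some $D=\rho_0+O(\Lambda_T)$.

Finally, consider inexact measurements. Under log-normal shadowing, inverting the path loss law gives the estimate $\rho_te^{\sigma G_t}$. We take the $G_t$ to be standard Gaussians, independent of each other and of the user's draws.

\begin{cor}\label{cor:noise}
Let the partner be exogenous and let $T$ be sufficiently large.
\begin{itemize}
\item[(a)] If $1/T\le\Delta\le T$, the user can ensure $\max_{t\le T}\rho_t\le\rho_0+C\Lambda_T\sqrt{\Delta T}$ with probability at least $1-1/T$.
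\item[(b)] Under shadowing with any fixed $\sigma>0$ and $\rho_0=0$, the user can ensure $\max_{t\le T}\rho_t\le T^{3/4}\ln T$ with probability at least $1-3/T$.
\end{itemize}
\end{cor}

For a walk of fixed duration and $\nu=1$, part (b) gives an expected regret of $O(T^{3/4}\log T)$. This is a stochastic regret bound from RSS samples, of the kind requested in \cite{bedi}. Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusion and open problems}
A user who measures exact ranges can follow an equally fast exogenous partner forever, losing only a constant number of steps in expectation. We also found the exact order of the loss for deterministic users and for reactive partners.

The results concern orders of growth. The constants in the proofs, in particular $R_0$, are far too large for direct use, and we report no experiments. The bounds of Corollary~\ref{cor:noise} are not claimed to be optimal. The sharp rates under noise remain open, as do the cases of correlated shadowing and of regions with obstacles.

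\appendices
\section{Analysis of one round}\label{app:round}
In this appendix $\Delta\le1$, $R\ge R_0$, and the constants do not depend on $R$. Put
\[
q_t:=\rho_{t+1}-\rho_t,\qquad n_t:=1-\ip{\uu_t}{\w_t}.
\]

\begin{lem}\label{lem:slot}
Let $\rho_t\ge20$, and let $\vv_t$ be a unit vector at angle $\theta\in[0,\pi]$ from $\uu_t$. Then
\[
q_t\le\theta^2,\qquad n_t\le\theta^2+2|q_t|.
\]
Moreover, both $\rr_{t+1}$ and $\y_{t+1}-\x_t$ make an angle of at most $3(\theta+\sqrt{|q_t|})/\rho_t$ with $\uu_t$.
\end{lem}
\begin{proof}
Drop the index and put $m=1-\cos\theta\le\theta^2/2$. We have $\norm{\vv-\uu}^2=2m$ and $\norm{\w-\uu}^2\le2n$, so $\norm{\w-\vv}^2\le4(m+n)$. By concavity of the square root,
\[
q\le\ip{\uu}{\w-\vv}+\frac{\norm{\w-\vv}^2}{2\rho}\le1.1m-0.9n.
\]
This gives $q\le\theta^2$ and $n\le(0.55\theta^2+|q|)/0.9$. Each of $\rr+\w-\vv$ and $\rr+\w$ has component at least $0.9\rho$ along $\uu$. Its orthogonal component has length at most $\sqrt{2m}+\sqrt{2n}\le2.2\theta+1.5\sqrt{|q|}$. The angle is at most the ratio of the two.
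\end{proof}

Consider an active round starting at time $t$, with $W,\eta,j$ as in line~3, and put $Q:=|q_t|+|q_{t+1}|$. The definitions give
\begin{equation}\label{basic}
\begin{gathered}
WR^{-2/3}\le\eta\le W,\qquad W/R\le j\le\eta R^{-1/6},\\
Q\le\hat Q\le Q+8\Delta .
\end{gathered}
\end{equation}
Call the round \emph{regular} if $\eta=|\sin W|$, and \emph{degenerate} otherwise. Since $|\sin W|\ge\frac2\pi\operatorname{dist}(W,\pi\mathbb{Z})$, a degenerate round either has $|W-\pi|\le10R^{-2/3}$, or has drawn the bit in line~2 and has $W=2\pi$. Every round that draws this bit is degenerate. Define
\[
\beta:=\begin{cases}j^2&\text{in a regular round,}\\ R^{-4/3}&\text{in a degenerate round.}\end{cases}
\]
In both cases $\beta$ is $\F_t$-measurable and $j^2\le\beta\le2\pi/R$.

At the start of a round, define the potential
\[
\Phi:=\rho_t+80\,g(b-a),\qquad g(W):=\int_0^W|\sin s|\,ds.
\]
Thus $\rho_t\le\Phi\le\rho_t+320$. For $W\ge0$ and $0\le z\le1$,
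\begin{equation}\label{g}
z^2/5\le g(W+z)-g(W)\le z|\sin W|+z^2/2.
\end{equation}
For the lower bound, note that the integral of $|\sin|$ over an interval of length $z$ is at least $2-2\cos(z/2)$.

\begin{lem}\label{lem:pot}
At the start of every round, $[a,b]$ contains the bearing modulo $2\pi$, and $b>a$. There is an absolute constant $C_1$ such that the potential $\Phi'$ after an active round satisfies
\[
\Phi'-\Phi\le C_1(\beta+\Delta)-Q/2 .
\]
\end{lem}
\begin{proof}
The first claim is trivial initially and after an idle round. In an active round, let $a,b$ be the endpoints after line~2 and choose $\gamma_t\in[a,b]$. Choose each later bearing nearest to its predecessor. Both headings lie in $[a,b]$, and $\rho_t,\rho_{t+1}\ge R-3$. Apply Lemma~\ref{lem:slot}, first with $\theta\le W$ and then with $\theta\le W+|\gamma_{t+1}-\gamma_t|$. This yields
\begin{equation}\label{drift}
|\gamma_{t+1}-\gamma_t|+|\gamma_{t+2}-\gamma_{t+1}|\le\frac{9(W+\sqrt Q)}R\le\omega .
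\end{equation}
Hence $\gamma_{t+2}\in[a-\omega,b+\omega]$.

Suppose a cut is made, say at the upper endpoint. In the corresponding slot the range grew by at least $\bar q$. By Lemma~\ref{lem:slot}, the heading was at angle at least $\sqrt{\bar q}$ from the bearing at that time. Therefore
\[
|\gamma_{t+2}-b|\ge\sqrt{\bar q}-\omega-j>\sqrt{\bar q}/2+\omega .
\]
As $\gamma_{t+2}\le b+\omega$, it follows that $\gamma_{t+2}<b-\sqrt{\bar q}/2-\omega$. The cut thus retains the bearing and leaves an interval of positive length. If line~8 applies, it leaves a full circle. This proves the first claim.

We now add up the changes in the potential. The range changes by
\[
q_t+q_{t+1}=2(q_t^++q_{t+1}^+)-Q\le4\bar q^++16\Delta-Q .
\]
By \eqref{g}, line~2 adds at most $4000R^{-4/3}$, and only in a degenerate round. Widening adds at most $160(\eta\omega+\omega^2)$. Since $\bar q\le2$, a cut subtracts at least $80\cdot\bar q/20=4\bar q$. If there is no cut, then $4\bar q^+\le16(2\omega+j)^2$. Line~8 adds nothing. Altogether,
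\[
\Phi'-\Phi\le-Q+16\Delta+C(\beta+\eta\omega+\omega^2).
\]
By \eqref{basic} and $2\eta\hat Q^{1/2}\le\eta W+\hat Q$, we have
\[
\eta\omega\le15j^2+5\hat Q/R,\qquad \omega^2\le200(j^2+\hat Q/R^2).
\]
The claim follows for $R\ge R_0$.
\end{proof}

Apart from measurement errors, the potential can rise only when $Q$ is as small as $\beta$. The next lemma shows that the perturbation makes this rare.

\begin{lem}\label{lem:mgf}
Put $C_2=C_1+1$ and $\lambda=R\ln R/(80C_2)$. In every active round, $Z:=C_2\beta-Q/4$ satisfies
\[
\E[e^{\lambda Z}\mid\F_t]\le1 .
\]
\end{lem}
\begin{proof}
Consider a slot $s\in\{t,t+1\}$. By (\textbf{A3}), the vector $\z=\y_{s+1}-\x_s$ is determined before the draws of this slot. Let $\phi$ be its direction. As a function of the heading $\psi$, the next range is $f(\psi)=\norm{\z-\e(\psi)}$, and
\[
f'(\psi)=\frac{\norm{\z}}{f(\psi)}\sin(\psi-\phi),\qquad \frac{\norm{\z}}{f(\psi)}\ge\frac12 .
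\]
Suppose $\psi$ is uniform on an interval of length $j$ on which $|\sin(\psi-\phi)|\ge\chi>0$. Then $f$ is monotone there, and for every $h>0$,
\begin{equation}\label{anti}
\PP(|q_s|\le h)\le\frac{4h}{j\chi}.
\end{equation}

\emph{Regular rounds.} Put $K=8C_2$. Since
\[
\eta=|\sin W|\le|\sin(b-\gamma_t)|+|\sin(\gamma_t-a)|,
\]
some endpoint $\psi_0\in\{a,b\}$ has $|\sin(\psi_0-\gamma_t)|\ge\eta/2$. Condition on the order of the steps, let $s$ be the slot that uses $\psi_0$, and condition on $\F_s$. The heading in slot $s$ is still uniform on an interval of length $j$ ending at $\psi_0$.

Let $\mathcal{E}$ be the event that $|q_t|$ and $|q_s|$ are both at most $Kj^2$. It contains the event $Q\le K\beta$. Suppose that $\mathcal{E}$ occurs for at least one heading in slot $s$. Apply Lemma~\ref{lem:slot} with that heading, as in \eqref{drift}, to get
\[
|\phi-\gamma_t|\le9(W+\sqrt Kj)/R\le18W/R\le18\eta R^{-1/3}.
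\]
The angle $\phi$ does not depend on the heading. Hence, on the whole interval of headings,
\[
|\sin(\psi-\phi)|\ge\eta/2-j-18\eta R^{-1/3}\ge\eta/4 .
\]
By \eqref{anti}, the conditional probability of $\mathcal{E}$ is at most $16Kj/\eta$. This also holds if $\mathcal{E}$ occurs for no heading. Thus
\[
p_0:=\PP(Q\le K\beta\mid\F_t)\le16KR^{-1/6}.
\]
Put $z=\lambda C_2\beta\le\frac1{12}\ln R$. We always have $\lambda Z\le z$, and $\lambda Z\le-z$ when $Q>K\beta$. So the expectation is at most $p_0e^z+(1-p_0)e^{-z}$. This is at most one when $p_0\le1/(1+e^z)$, which holds for $R\ge R_0$.

\emph{Degenerate rounds.} Here $R^{-5/6}\le j\le R^{-2/3}$. Take $s=t$, and let $a_0$ be the lower endpoint before line~2. Modulo $2\pi$, the first heading is within $11R^{-2/3}$ of $a_0$ or of $a_0+\pi$, with probability $1/2$ each. The choice is made by the bit when $W=2\pi$, and by the random order when $W$ is near $\pi$.

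If $|\sin(a_0-\phi)|\ge1/2$, then \eqref{anti} applies to either choice with $\chi=1/4$. It gives $\PP(|q_t|\le1/R\mid\F_t)\le16R^{-1/6}$. Otherwise $|\cos(a_0-\phi)|>0.8$. Since $f(\psi)=\norm{\z}-\cos(\psi-\phi)+O(1/R)$, any two values of $q_t$ arising from different choices differ by more than one. At most one choice can then give $|q_t|\le1/R$.

In both cases $\PP(Q\le1/R\mid\F_t)\le3/4$, and therefore
\[
\E[e^{\lambda Z}\mid\F_t]\le e^{\lambda C_2R^{-4/3}}\Big(\tfrac34+\tfrac14e^{-\lambda/(4R)}\Big).
\]
The right side tends to $3/4$ as $R\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}
Now $\Delta=0$ and $R=R_0$, so the $\lambda$ of Lemma~\ref{lem:mgf} is an absolute constant, and $c,C$ may depend on $R_0$. Idle rounds push the potential up and active rounds pull it down. We show that the same deterministic sequence $\kappa_t$ bounds the first effect from above and the second from below.

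Round $i$ consists of slots $2i$ and $2i+1$. Let $\Phi_i$ be the potential at its start and put $V_i=e^{\lambda\Phi_i}$. Put $A_i=\beta+Q/4$ if the round is active and $A_i=1$ if it is idle. Then $0\le A_i\le2$, and for $t\in\{2i,2i+1\}$,
\begin{gather}
cV_i\le V_{i+1}\le CV_i,\qquad \rho_t^2+e^{\lambda\rho_t}\le CV_i,\label{comp}\\
n_t+\norm{\uu_{t+1}-\uu_t}^2\le CA_i.\label{act}
\end{gather}
The bounds \eqref{comp} follow from $\rho_{2i}\le\Phi_i\le\rho_{2i}+320$ and $|q_t|\le2$. The bound \eqref{act} is trivial in an idle round. In an active round it follows from Lemma~\ref{lem:slot}, \eqref{drift}, and $W^2\le R_0^2\beta$. Define
\[
D_i=\E[V_iA_i],\qquad \bar\kappa_i=\kappa_{2i}+\kappa_{2i+1},
\]
and let $P_i$ be the probability that round $i$ is idle.

\emph{Step 1: drift of $V_i$.} In an active round, Lemma~\ref{lem:pot} gives $\Phi_{i+1}-\Phi_i\le Z-A_i$. Hence
\[
V_{i+1}(1+\lambda A_i)\le V_ie^{\lambda Z}.
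\]
In an idle round, $V_i$ and $V_{i+1}$ are at most $C$. By Lemma~\ref{lem:mgf} and \eqref{comp}, there are constants $c_1,K_1>0$ with
\begin{equation}\label{s1}
\E V_{i+1}-\E V_i\le-4c_1D_i+K_1P_i .
\end{equation}

\emph{Step 2: a lower bound on the drift.} For $\z,\z'$ in the unit disc,
\begin{equation}\label{id}
2(1-\ip{\z}{\z'})=\norm{\z-\z'}^2+2-\norm{\z}^2-\norm{\z'}^2 .
\end{equation}
Together with $\norm{\z-\z'}^2\le2\norm{\z-\uu}^2+2\norm{\uu-\z'}^2$, this gives, for every unit vector $\uu$,
\[
1-\ip{\z}{\z'}\le2(1-\ip{\z}{\uu})+2(1-\ip{\uu}{\z'}).
\]
Applying this inequality twice yields
\[
\kappa_t\le2n_t+4n_{t-1}+2\norm{\uu_t-\uu_{t-1}}^2 .
\]
By \eqref{act}, $\bar\kappa_i\le C(A_{i-1}+A_i)$ for $i\ge1$. Multiply by $V_i$ and take expectations. Because the partner is exogenous, $\bar\kappa_i$ is not random, so \eqref{comp} gives
\begin{equation}\label{s2}
\bar\kappa_i\,\E V_i\le C(D_{i-1}+D_i).
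\end{equation}

\emph{Step 3: the number of idle rounds.} Let $\ell_t=\ip{\rr_t}{\w_{t-1}}$ be the user's lag along the partner's last step. Then
\[
\ell_{t+1}-\ell_t=\ip{\w_t-\vv_t}{\w_t}+\rho_t\ip{\uu_t}{\w_t-\w_{t-1}} .
\]
By \eqref{id}, we have $\norm{\w_t}^2\ge1-2\kappa_t$, $\norm{\w_t-\w_{t-1}}^2\le2\kappa_t$, and $\norm{\uu_t-\w_t}^2\le2n_t$. In particular $\ip{\w_t}{\w_t-\w_{t-1}}\ge-\kappa_t$. Writing $\uu_t=\w_t+(\uu_t-\w_t)$, we obtain
\[
\ell_{t+1}-\ell_t\ge1-\norm{\vv_t}-(2+\rho_t)\kappa_t-2\rho_t\sqrt{n_t\kappa_t}.
\]
The term $1-\norm{\vv_t}$ is one in an idle round and zero otherwise. For any $\epsilon>0$,
\[
\rho_t\le\epsilon\rho_t^2+1/\epsilon,\qquad 2\rho_t\sqrt{n_t\kappa_t}\le\epsilon\rho_t^2n_t+\kappa_t/\epsilon .
\]
Sum over the round, take expectations, and use \eqref{comp}, \eqref{act}, and \eqref{s2}:
\begin{equation}\label{s3}
\E[\ell_{2i+2}-\ell_{2i}]\ge P_i-C\epsilon(D_{i-1}+D_i)-\big(2+\tfrac2\epsilon\big)\bar\kappa_i .
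\end{equation}
Fix $\epsilon$ so that $K_1C\epsilon\le c_1$, with the $C$ of \eqref{s3}.

\emph{Step 4: combining the bounds.} For $i\ge1$ let
\[
h_i:=\E V_i-K_1\E\ell_{2i}+2c_1D_{i-1}.
\]
The terms $P_i$ in \eqref{s1} and \eqref{s3} cancel. Using \eqref{s2} again,
\[
h_{i+1}-h_i\le-c_1(D_{i-1}+D_i)+C\bar\kappa_i\le-\bar\kappa_i(c\,\E V_i-C).
\]
Since $K_1|\ell_{2i}|\le K_1\rho_{2i}\le V_i/2+C$ and $D_{i-1}\le C\,\E V_i$,
\[
\tfrac12\E V_i-C\le h_i\le C\,\E V_i .
\]
Hence there are constants $H>0$ and $0<c_2\le1/4$ such that
\[
h_{i+1}-H\le(1-c_2\bar\kappa_i)(h_i-H).
\]
The factor lies in $[0,1]$ because $\bar\kappa_i\le4$. As $h_1\le Ce^{\lambda\rho_0}$, iteration gives
\[
\E V_i\le C+C\exp\Big(\lambda\rho_0-c_2\sum_{s=2}^{2i-1}\kappa_s\Big).
\]
The first bound of the theorem follows from \eqref{comp} and $\kappa_s\le2$; it is trivial for $t\le1$. The second follows from Jensen's inequality. \hfill$\square$

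\section{Proof of Theorem~\ref{thm:react}}\label{app:react}
Let $Z_l$ be the variable of Lemma~\ref{lem:mgf} if round $l$ is active, and let $Z_l=0$ otherwise. Fix $k\le T/2$. Let $i\le k$ be the round following the last idle round before round $k$, or $i=0$ if there is none. An idle round ends at range at most $R+3$, so $\Phi_i\le\max\{\rho_0,R\}+323$. By Lemma~\ref{lem:pot},
\[
\rho_{2k}\le\max\{\rho_0,R\}+323+C_1\Delta T+\sum_{l=i}^{k-1}Z_l .
\]
Also $\rho_{2k+1}\le\rho_{2k}+2$. Since $Z_l\le2\pi C_2/R$ always, \eqref{sure} follows.

For each fixed pair $i<k$, Lemma~\ref{lem:mgf} and Markov's inequality give $\PP(\sum_{l=i}^{k-1}Z_l\ge z)\le e^{-\lambda z}$. Take $z=\ln(T^2/p)/\lambda$. A union bound over at most $T^2$ pairs proves \eqref{whp}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix an integer $N\ge2$ and put
\begin{gather*}
W_0=1/20,\qquad c_0=10^{-5},\qquad \mu=c_0/5,\\
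\epsilon=\mu/(64N),\qquad L=32N^2/\mu+2 .
\end{gather*}
Consider the following game of $L$ slots, started from arbitrary positions. In each slot the user moves, an adversary names an interval of length $\epsilon$, and an arbitrary number in this interval is announced as the range. The freedom in the announcement is needed for part (b).

\begin{lem}\label{lem:game}
The adversary can ensure that every announced range is at least $0.4$, that one of them is at least $N$, and that some partner trajectory with steps of length at most $1-\epsilon$ produces all of them.
\end{lem}
\begin{proof}
Call a point a \emph{candidate} if it ends such a trajectory for the ranges announced so far. The adversary maintains an arc of candidates on the circle of radius $\rho$ about the user, where $\rho$ is the last announced range. Let $W$ be the angular width of this arc.

\emph{Opening.} Let $d$ be the distance from the partner's starting point to the user's new position. If $d<0.4$, name $[0.4,0.4+\epsilon]$. The whole announced circle then consists of candidates. After the user's next move, one of them is at distance at least $0.4$ from the user.

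In either case, we have a candidate at some distance $d\ge0.4$ from the user's new position. Name $[d+0.9,d+0.9+\epsilon]$. The arc of width $W=W_0/\rho$ centered in the direction of that candidate lies within $0.925+\epsilon$ of it, and so consists of candidates. Define
\[
\Psi:=\rho+\mu\ln\frac{W}{2W_0}.
\]
At this point $\rho\ge1.3$, so $\Psi=\rho-\mu\ln(2\rho)\ge1.2$.

\emph{Main phase.} While $\rho<N$, we keep $W<2W_0$ and raise $\Psi$ by at least $\mu/(32N)$ per slot. In particular, $\rho\ge\Psi\ge1.2$ throughout.

Let the user take the step $\vv$. For the candidate at bearing $\gamma$, put
\[
s=\ip{\vv}{\e(\gamma)},\qquad \tilde\rho=\norm{\rho\,\e(\gamma)-\vv}.
\]
Every retained candidate will move along the ray from the user's \emph{new} position, from distance $\tilde\rho$ to the announced range. Its new bearing is the direction of $\rho\,\e(\gamma)-\vv$. The derivative of this direction with respect to $\gamma$ is
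\[
J=\frac{\rho(\rho-s)}{\tilde\rho^2}=1+\frac{\rho s-\norm{\vv}^2}{\tilde\rho^2}.
\]
Since $\rho\ge\norm{\vv}$, we always have $J\ge1/2$.

\emph{Case 1: $W<W_0$ and $s\ge0.9$ on the whole arc.} Then $\rho-1\le\tilde\rho\le\rho$. Name $[\rho-2\epsilon,\rho-\epsilon]$, which every candidate can reach. Moreover,
\[
J\ge1+\frac{0.9\rho-1}{\rho^2}\ge1+\frac1{15N}.
\]
Retain an arc of width $W(1+\frac1{15N})<2W_0$. Then $\Psi$ rises by at least $\mu/(16N)-2\epsilon=\mu/(32N)$.

\emph{Case 2: otherwise.} We claim that $s\le1-4c_0$ on a subarc of width $W/4$. If $W<W_0$, then $s<0.9$ somewhere on the arc, so $s<0.95$ on all of it. If $W\ge W_0$ and $\vv\ne0$, one of the two outer quarters of the arc lies at angle at least $W/4\ge1/80$ from $\vv$. There $s\le\cos(1/80)<1-4c_0$. The claim is trivial if $\vv=0$.

On this subarc, $\rho-1+4c_0\le\tilde\rho\le\rho+1$. Name $[\rho+c_0,\rho+c_0+\epsilon]$, which all its candidates can reach. As $J\ge1/2$, we can retain an arc of width $W/8$. Then $\Psi$ rises by at least $c_0-\mu\ln8\ge c_0/2$.

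Thus a range of at least $N$ is announced within $L$ slots. In any remaining slots, keep one candidate and name $[\tilde\rho+\frac12,\tilde\rho+\frac12+\epsilon]$.
\end{proof}

Once a range has been reached, the partner can preserve it by taking $\w_t=\uu_t$, because then
\begin{equation}\label{flee}
\rho_{t+1}\ge\ip{\uu_t}{\rr_t+\uu_t-\vv_t}\ge\rho_t .
\end{equation}

\emph{Part (a).} Take $N=\lfloor c\sqrt T\rfloor$ with $c$ so small that $L\le T/2$. Play the game against the algorithm with arbitrary announcements. When the algorithm is run against the trajectory given by Lemma~\ref{lem:game}, it sees the same ranges and makes the same moves. From the first time the range is at least $N$, let the partner use $\w_t=\uu_t$. Since the algorithm is deterministic, the whole trajectory can be fixed in advance, and \eqref{flee} completes the proof.

\emph{Part (b).} Let the partner's steps be independent and uniform on the unit disc. Condition on all the draws of the algorithm, which makes it deterministic. Consider a block of $L$ slots, condition on the trajectory before it, and number its positions $1,\ldots,L$.

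The user's position $\x_s$ is a function of $\rho_1,\ldots,\rho_{s-1}$. The partner's trajectory has density $\pi^{-L}$ on the set of trajectories with steps of length at most one. Write $\y_L,\ldots,\y_1$ successively in polar coordinates about $\x_L,\ldots,\x_1$. By Tonelli's theorem,
\[
\PP\big(\max_s\rho_s\ge N\big)=\pi^{-L}\!\int_{\max_s\rho_s\ge N}\!\! m(\rho_1,\ldots,\rho_L)\,d\rho_1\cdots d\rho_L .
\]
Here $m$ is the product arc length measure of the trajectories that lie on the $L$ corresponding circles and have steps of length at most one.

Suppose $(\rho_1,\ldots,\rho_L)$ is an outcome of the game. Sliding each point of the trajectory in Lemma~\ref{lem:game} along its circle by at most $\epsilon/2$ keeps all steps of length at most one. Hence $m\ge\epsilon^L$. Now integrate over $\rho_L,\ldots,\rho_1$ in turn, restricting each variable to the interval named after the preceding announcements. The probability is at least
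\[
(\epsilon^2/\pi)^L\ge\exp(-CN^2\ln N).
\]

Take $N=\lfloor c\Lambda_T\rfloor$ with $c$ so small that this is at least $T^{-1/2}$. The first $T/2$ slots contain at least $cT/\ln T$ disjoint blocks. The probability that none of them reaches range $N$ is at most $\exp(-c\sqrt T/\ln T)$, which is below $1/2$ for large $T$. By averaging, some fixed trajectory reaches range $N$ by time $T/2$ with probability at least $1/2$ over the draws of the algorithm. A reactive partner follows this trajectory until the range is at least $N$, and then uses \eqref{flee}. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:deadline} and~\ref{cor:noise}}\label{app:cor}
\emph{Corollary~\ref{cor:deadline}.} The left side of \eqref{leave} starts at most at $T$ and grows by at most two per slot. It is therefore at most $T+\delta$ when the user leaves, which ensures arrival on time.

Let $\x^\star$ be feasible for \eqref{main}, and suppose it earns positive utility at time $t$. Then $\norm{\x_t^\star-\y_t}\le B$ and $\norm{\x_t^\star-\dd}\le T-t$. For every $s\le t$, the uninterrupted algorithm satisfies
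\[
s+\norm{\x_s-\dd}\le s+D+(t-s)+B+(T-t)=T+\delta-2 .
\]
So the user has not left by time $t$ and earns at least $U(D)$, while $\x^\star$ earns at most $U(0)$. Summing over these times proves the claim. \hfill$\square$

\emph{Corollary~\ref{cor:noise}.} For (a), group the slots into frames of $k=\lceil\sqrt{\Delta T}\rceil\ge\Delta$ slots. Run Algorithm~\ref{algo} with $R=\Lambda_T$, treating a frame as one slot and $k$ as the unit of length. The user walks straight, or stands still, within each frame. Since the partner is exogenous, (\textbf{A3}) holds for frames. The error becomes $\Delta/k\le1$ and the horizon becomes $\lceil T/k\rceil$. The range changes by at most $2k$ within a frame. Thus \eqref{whp} with $p=1/T$ gives, in the original units,
\[
\max_{t\le T}\rho_t\le\rho_0+Ck\Lambda_T+C\Delta\lceil T/k\rceil\le\rho_0+C\Lambda_T\sqrt{\Delta T}.
\]

For (b), put
\[
M=T^{3/4}\ln T,\quad \tau=\lceil(\sigma^2M^2\ln T)^{1/3}\rceil,\quad \Delta=6\tau .
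\]
Use the algorithm of (a). Let $\hat\rho_0=0$, and at each later frame boundary let $\hat\rho_t$ be the geometric mean of the last $\tau$ estimates. With probability at least $1-2/T$, every average of $\tau$ consecutive $G_s$ up to time $T$ is at most $2\sqrt{\ln T/\tau}$ in absolute value. Note that $2\sigma\sqrt{\ln T/\tau}\le2\tau/M\le1$ for large $T$. The geometric mean of the last $\tau$ true ranges is within $2\tau$ of $\rho_t$. Hence, on this event and as long as all ranges are at most $M$,
\[
|\hat\rho_t-\rho_t|\le2\tau+M(e^{2\tau/M}-1)\le6\tau=\Delta .
\]

For the analysis, consider a second run, with the same draws and noise, in which each $\hat\rho_t$ is clipped to $[\rho_t-\Delta,\rho_t+\Delta]$. By (a), with probability at least $1-1/T$, its ranges are at most $C\Lambda_T\sqrt{\tau T}=o(M)$. When both events hold, clipping never changes a value, so the two runs coincide. \hfill$\square$

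\begin{thebibliography}{13}
\bibitem{bedi} A.~S. Bedi, K.~Rajawat, and M.~Coupechoux, ``An online approach to D2D trajectory utility maximization problem,'' arXiv:1804.04860, 2018.
\bibitem{nutalapati} M.~K. Nutalapati, A.~S. Bedi, K.~Rajawat, and M.~Coupechoux, ``Online trajectory optimization using inexact gradient feedback for time-varying environments,'' arXiv:2001.00685, 2020.
\bibitem{bopardikar} S.~D. Bopardikar, F.~Bullo, and J.~P. Hespanha, ``A pursuit game with range-only measurements,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2008.
\bibitem{fidan} B.~Fidan, S.~Dasgupta, and B.~D.~O. Anderson, ``Adaptive range-measurement-based target pursuit,'' \emph{Int. J. Adapt. Control Signal Process.}, vol.~27, no.~1--2, pp.~66--81, 2013.
\bibitem{matveev} A.~S. Matveev, M.~C. Hoy, and A.~V. Savkin, ``Proofs of the technical results justifying an algorithm of extremum seeking navigation in dynamic environmental fields,'' arXiv:1502.02224, 2015.
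\bibitem{rote} G.~Rote, ``Pursuit-evasion with imprecise target location,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2003.
\bibitem{klein} K.~Klein and S.~Suri, ``Trackability with imprecise localization,'' arXiv:1312.6573, 2013.
\bibitem{vanderhook} J.~Vander Hook and V.~Isler, ``Pursuit and evasion with uncertain bearing measurements,'' Univ. of Minnesota, Tech. Rep. 14-002, 2014.
\bibitem{isler} V.~Isler, S.~Kannan, and S.~Khanna, ``Randomized pursuit-evasion with local visibility,'' \emph{SIAM J. Discrete Math.}, vol.~20, no.~1, 2006.
\bibitem{bertsekas} D.~P. Bertsekas and I.~B. Rhodes, ``Recursive state estimation for a set-membership description of uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~16, no.~2, 1971.
\bibitem{flaxman} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2005.
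\bibitem{hajek} B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, no.~3, 1982.
\bibitem{yao} A.~C.-C. Yao, ``Probabilistic computations: Toward a unified measure of complexity,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 1977.
\end{thebibliography}

\end{document}
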